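\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{parskip,lmodern,amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\MMD}{\overline{\mathrm{MMD}}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\tr}{tr}

\title{Optimal Rates for Multivariate Distributional TD-Learning\\ with Finitely Many Atoms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
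\noindent Temporal-difference (TD) learning of $d$-dimensional return distributions is known to converge for signed measures on a fixed support. With $m$ atoms per state, this leaves an error of order $m^{-\alpha/(2d)}$ in the energy distance of exponent $\alpha$. We give TD algorithms on probability measures that reduce the error to $m^{-1/2-\alpha/(2d)}$, almost surely and under the same sampling model. The number of atoms needed for accuracy $\epsilon$ thus falls from $\epsilon^{-2d/\alpha}$ to $\epsilon^{-2d/(d+\alpha)}$, which is subquadratic in every dimension. For fixed $d$ and $\alpha$, one of the algorithms is minimax optimal jointly in the number of atoms, the sample size, the horizon and the confidence level, with no logarithmic loss. We also show that no fixed support can improve on the earlier exponent, and obtain almost surely convergent estimates made of equally weighted particles.
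\end{abstract}

\section{Introduction}

Distributional reinforcement learning estimates the law of an agent's return \cite{BDR23}. When rewards are vectors, this law determines the return distribution of every linear combination of the reward coordinates \cite{ZCZ21}. A tabular learner has two budgets: the number of transitions it observes, and the number $m$ of atoms it keeps at each state.

Wiltzer, Farebrother, Gretton and Rowland \cite{WFGR24} developed the convergence theory for this problem in maximum mean discrepancy (MMD), for kernels that are homogeneous of degree $\alpha$. Their main theorem shows that TD-learning with signed weights on a fixed support converges almost surely. On a grid, the limit has error of order $m^{-\alpha/(2d)}$. Kaya and Hashemi \cite{KH26} have since proved that this algorithm has a minimax optimal leading sample complexity, up to logarithms, once the grid is fine enough. As they point out, such a grid has exponentially many atoms in $d$. Movable particles achieve error of order $m^{-1/2}$, up to logarithms, in dynamic programming \cite[Theorem 3]{WFGR24}, but that work leaves the convergence of particle TD-learning open.

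We determine how accurate TD-learning can be with $m$ atoms. In place of a projection, our algorithms repeatedly merge two nearby atoms of small weight. A short residual vector records the effect of past merges and decides which of the two atoms survives. Used inside the ordinary TD update, this rule tracks TD-learning with unlimited memory along every data sequence (Theorem~\ref{thm:td}). Used to average bootstrapped particles, it gives our main result, Theorem~\ref{thm:main}, which is matched by the lower bounds of Theorem~\ref{thm:lower}. Table~\ref{tab} compares the guarantees.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Method & Analysis & Error due to $m$ atoms\\
\midrule
Signed categorical TD & \cite{WFGR24} & $(1-\gamma)^{-1}B\,m^{-\alpha/(2d)}$\\
Signed categorical TD & \cite{KH26} & $(1-\gamma)^{-1/2}B\,m^{-\alpha/(2d)}$\\
Merged TD & Theorem~\ref{thm:td} & $(1-\gamma)^{-1}B\,m^{-1/2-\alpha/(2d)}$\\
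Averaged particle TD & Theorem~\ref{thm:main} & $B\,m^{-1/2-\alpha/(2d)}$\\
\midrule
Lower bound, fixed support & Theorem~\ref{thm:lower} & $d_m^{-\alpha/4}B\,m^{-\alpha/(2d)}$\\
Lower bound, any $m$ atoms & Theorem~\ref{thm:lower} & $d_m^{-\alpha/4}B\,m^{-1/2-\alpha/(2d)}$\\
\bottomrule
\end{tabular}
\caption{Worst-case bounds in energy distance, up to constants depending only on $\alpha$. Here $B$ is the MMD diameter of the return space and $d_m=\min\{d,\lceil\log_2 2m\rceil\}$.}\label{tab}
\end{table}

\section{Background}\label{s:background}

Fix a finite state space $\X$, a policy $\pi$ and a discount $\gamma\in(0,1)$. Let $Q_x$ be the joint law under $\pi$ of the reward and next state $(R,X')\in[0,R_{\max}]^d\times\X$ from state $x$. Deterministic rewards, as in \cite{WFGR24}, are a special case. Returns lie in the cube $\Y=[0,R_{\max}/(1-\gamma)]^d$, whose diameter in the Euclidean norm $|\cdot|$ is $D=\sqrt d\,R_{\max}/(1-\gamma)$.

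\textbf{The Bellman operator.} Each map $f_r(y)=r+\gamma y$ with $r\in[0,R_{\max}]^d$ sends $\Y$ into itself. The family $\eta^\pi=(\eta^\pi(x))_{x\in\X}$ of return distributions is the fixed point of
\[
(\T\eta)(x)=\E_{(R,X')\sim Q_x}\big[(f_R)_\#\eta(X')\big].
\]
We extend $\T$ linearly to families of signed measures.

\textbf{Kernels.} As in \cite{WFGR24,KH26}, the kernel is induced by a continuous semimetric $\rho$ on $\R^d$ of strong negative type such that $\rho(r+sy,r+sy')=s^\alpha\rho(y,y')$ for $r\in\R^d$ and $s>0$, where $\alpha\in(0,2)$. We scale $\rho$ so that $\rho(y,y')\le|y-y'|^\alpha$. The case of equality is the \emph{energy kernel}. On compactly supported signed measures of mass zero,
\[
\|v\|^2=-\frac12\iint\rho(y,y')\,v(dy)\,v(dy')
\]
defines the Hilbert norm of the kernel mean embedding, and $\|\delta_y-\delta_{y'}\|^2=\rho(y,y')$. The MMD between $\mu$ and $\nu$ is $\|\mu-\nu\|$, and $\MMD(\eta,\eta')=\max_x\|\eta(x)-\eta'(x)\|$. Throughout, we write
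\[
B=D^{\alpha/2},\qquad \beta=\gamma^{\alpha/2},\qquad q_m=B\,m^{-1/2-\alpha/(2d)}.
\]
Note that $\frac\alpha2(1-\gamma)\le1-\beta\le1-\gamma$. By Jensen's inequality, $\|\mu-\nu\|\le\E|Y-Y'|^{\alpha/2}$ for every coupling $(Y,Y')$ of $\mu$ and $\nu$, so probability measures on $\Y$ are within $B$ of one another. Homogeneity gives, for measures of mass zero,
\begin{equation}\label{eq:contract}
\|(f_r)_\#v\|=\beta\|v\|,\qquad \|(\T v)(x)\|\le\beta\sum_{x'}Q_x(X'=x')\,\|v(x')\|.
\end{equation}

\textbf{Sampling model.} The learner observes transitions $(X_t,R_t,X'_t)$. For some filtration $(\G_t)$, the state $X_t$ and the step size $\lambda_t\in[0,1]$ are $\G_t$-measurable. The pair $(R_t,X'_t)$ is $\G_{t+1}$-measurable and has law $Q_{X_t}$ given $\G_t$. This covers sweeps of a simulator, a single trajectory, and adaptively chosen states. The convergence theorem of \cite[Theorem 6]{WFGR24} is proved under the Robbins--Monro conditions: almost surely, for each $x$,
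\begin{equation}\label{eq:rm}
\sum_t\lambda_t\mathbf 1\{X_t=x\}=\infty,\qquad\sum_t\lambda_t^2\mathbf 1\{X_t=x\}<\infty.
\end{equation}

\section{Particle Merging}\label{s:merge}

We first consider a problem with no MDP in it. Given finitely supported probability measures $\nu_j$ on $\Y$ and numbers $\lambda_j\in[0,1]$, we wish to follow the recursion
\begin{equation}\label{eq:shadow}
\tilde\mu_{j+1}=(1-\lambda_j)\tilde\mu_j+\lambda_j\nu_j
\end{equation}
using $m\ge2$ atoms. If every compression were charged the same error, the accumulated bound would grow like $1/\lambda_j$, which is useless under \eqref{eq:rm}. We need a bound that is uniform in the step sizes. All proofs are in Appendix~\ref{app:proofs}.

\textbf{Cells and sketches.} Partition $\Y$ into $J^d\le m/2$ congruent cubical \emph{cells}, where $J=\lfloor(m/2)^{1/d}\rfloor\geq1$. Their diameter is $h=D/J\le4Dm^{-1/d}$. Put
\[
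\sigma=h^{\alpha/2}/\sqrt m\le4q_m.
\]
For a map $\Phi:\Y\to\R^M$ and a signed measure $v$, write $\Phi v=\int\Phi\,dv$.

\begin{definition}\label{def:sketch}
A measurable map $\Phi:\Y\to\R^M$ is a \emph{sketch} if
\begin{enumerate}
\item[(S1)] $|\Phi(y)-\Phi(y')|^2\le4h^\alpha$ whenever $y$ and $y'$ share a cell; and
\item[(S2)] $\|\mu-\nu\|\le\sqrt2\,|\Phi(\mu-\nu)|+7\sigma$ for all finitely supported probability measures $\mu,\nu$ on $\Y$ that give equal mass to each cell.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:sketch}
For every kernel as above, there is a sketch with $M=O_\alpha(md\log m)$. For the energy kernel, a random construction yields a sketch with probability at least $1-\delta$, with $M=O_\alpha(md\log m+\log\delta^{-1})$. For fixed $\alpha$, this map is built and evaluated in time polynomial in $m$, $d$ and $\log\delta^{-1}$.
\end{lemma}

A sketch does not depend on the transition laws or the data, and one copy serves all states. We fix one from now on.

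\textbf{The merging rule.} A \emph{summary} consists of a list of at most $m$ pairs $(y_i,w_i)$, representing the probability measure $\mu=\sum_iw_i\delta_{y_i}$ on $\Y$, and a residual $e\in\R^M$ that starts at zero. Locations may repeat. Algorithm~\ref{alg} performs one step of \eqref{eq:shadow} on a summary. It makes at most as many merges as $\nu$ has atoms.

\begin{algorithm}[h]
\caption{$\mathsf{Absorb}(\nu,\lambda)$, acting on a summary $(\mu,e)$}\label{alg}
\begin{algorithmic}
\State $\mu\gets(1-\lambda)\mu+\lambda\nu$, by concatenating the lists and deleting zero weights
\State $e\gets(1-\lambda)e$
\While{the list has more than $m$ entries}
\State take the first pair of entries $(y,w),(y',w')$ in a common cell with $w,w'\le2/m$
\State $u\gets\Phi(y)-\Phi(y')$
\If{$|e+w'u|\le|e-wu|$}
\State replace the pair by $(y,w+w')$ and set $e\gets e+w'u$
\Else
\State replace the pair by $(y',w+w')$ and set $e\gets e-wu$
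\EndIf
\EndWhile
\end{algorithmic}
\end{algorithm}

We also consider the \emph{coin-flip rule}, which keeps $y$ with probability $w/(w+w')$ and $y'$ otherwise. This is the merge step of the weighted ensemble method \cite{HK96}. It needs neither a sketch nor a residual.

\begin{proposition}\label{prop:merge}
Algorithm~\ref{alg} is well defined. Let $\mu_j$ be the measure it holds after $j$ calls, and let $\tilde\mu_j$ follow \eqref{eq:shadow} with the same inputs and $\tilde\mu_0=\mu_0$.
\begin{enumerate}
\item For every input sequence and every $j$, we have $\|\mu_j-\tilde\mu_j\|\le44q_m$.
\item Under the coin-flip rule, with inputs independent of the coins, for each fixed $j$ we have $\|\mu_j-\tilde\mu_j\|\le14q_m\sqrt{\log(2/\delta)}$ with probability at least $1-\delta$.
\end{enumerate}
\end{proposition}

The first bound is deterministic, so it remains valid when $\nu_j$ is computed from earlier outputs, as it is in bootstrapping.

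\section{Merged Distributional TD-Learning}\label{s:td}

\emph{Merged TD} keeps one summary per state, with measures $\eta_t(x)$. At time $t$ it calls
\[
\mathsf{Absorb}\big((f_{R_t})_\#\eta_t(X'_t),\ \lambda_t\big)
\]
on the summary at $X_t$. We compare it with \emph{exact TD}, which starts from $\eta_0^\circ=\eta_0$, changes only the entry at $X_t$, and sets
\[
\eta^\circ_{t+1}(X_t)=(1-\lambda_t)\eta^\circ_t(X_t)+\lambda_t(f_{R_t})_\#\eta^\circ_t(X'_t).
\]
The support of an exact iterate can double at each update.

\begin{theorem}\label{thm:td}
For every sequence of transitions and step sizes,
\[
\sup_{t\geq0}\ \MMD(\eta_t,\eta^\circ_t)\le\frac{44\,q_m}{1-\beta}.
\]
Under the sampling model of Section~\ref{s:background} and condition \eqref{eq:rm}, almost surely
\[
\limsup_{t\to\infty}\ \MMD(\eta_t,\eta^\pi)\le\frac{44\,q_m}{1-\beta}.
\]
\end{theorem}

Under the hypotheses of \cite{WFGR24}, this gains a factor of order $\sqrt m$ in accuracy, and all iterates are probability measures. Because the first bound holds along every sample path, it also transfers finite-sample results. The next corollary, the only result here that relies on \cite{KH26}, keeps their sample complexity while using polynomially many atoms.

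\begin{corollary}\label{cor:transfer}
Consider the energy kernel, $d\ge2$, and rewards in $[0,1]^d$ determined by the state and a finite action. Let the data be one trajectory of an irreducible aperiodic chain with mixing time $\tmix$ and smallest stationary probability $p_{\min}$. Let $0<\epsilon\le B$ and $m\ge\big(132B/((1-\beta)\epsilon)\big)^{2d/(d+\alpha)}$. There is a constant step size for which merged TD, started from $\delta_0$ at every state, has $\MMD(\eta_T,\eta^\pi)\le\epsilon$ with probability at least $1-\delta$, where
\begin{equation}\label{eq:kh}
T=\widetilde O\left(\frac1{p_{\min}}\left[\frac{B^2}{(1-\gamma)\epsilon^2}+\frac{B}{(1-\gamma)^2\epsilon}+\tmix\right]\right).
\end{equation}
Here $\widetilde O$ hides logarithmic factors and constants depending on $\alpha$.
\end{corollary}

\section{Averaged Particle TD-Learning}\label{s:avg}

The factor $(1-\beta)^{-1}$ in Theorem~\ref{thm:td} appears because compressed measures serve as targets. We remove it by bootstrapping from a few working particles, which are never merged, and compressing only their time average.

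\textbf{The algorithm.} Fix an integer $b\ge1$ and put $K_0=\lceil\log b/(2(1-\beta))\rceil$. Each state has working particles $\theta^0_1(x)=\dots=\theta^0_b(x)=0$. Time is divided into rounds $k=1,2,\dots$. If $(x,R,X')$ is the $i$th transition from $x$ in round $k$ and $i\le b$, set
\begin{equation}\label{eq:particle}
\theta^k_i(x)=R+\gamma\,\theta^{k-1}_i(X').
\end{equation}
Later transitions from $x$ in that round are ignored. The round ends once every state has had $b$ transitions. From round $K_0+1$ onward, each new particle $\theta$ at $x$ is passed to the summary at $x$ by $\mathsf{Absorb}(\delta_\theta,1/j)$, where $j$ counts the particles passed there, including this one. Let $\bar\eta_t(x)$ be the measure in that summary at time $t$.

Each transition costs at most one merge. A state stores $m$ atoms, one residual and $2b$ working particles. For sweeps of a simulator one can take $b=1$, so that $K_0=0$ and no data is ignored.

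\begin{theorem}[Main result]\label{thm:main}
Assume the sampling model of Section~\ref{s:background}, with every state visited infinitely often almost surely. Let $K\ge1$ and $n=bK$, and let $\bar\eta^{(K)}$ be the estimate at the end of round $K_0+K$. For each $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\MMD(\bar\eta^{(K)},\eta^\pi)\le B\left(\frac{44}{m^{1/2+\alpha/(2d)}}+10\sqrt{\frac{\log(8|\X|/\delta)}{(1-\gamma^{\alpha/2})\,n}}\right).
\end{equation}
Moreover, $\limsup_{t\to\infty}\MMD(\bar\eta_t,\eta^\pi)\le44q_m$ almost surely.

Under the coin-flip rule, \eqref{eq:main} holds with probability at least $1-2\delta$ when $44$ is replaced by $14\sqrt{\log(2|\X|/\delta)}$.
\end{theorem}

The visitation assumption is implied by \eqref{eq:rm}. The coin-flip version stores only $O((m+b)d)$ numbers per state and never evaluates the kernel. Along a trajectory, a suitable $b$ keeps the mixing time out of the leading term.

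\begin{corollary}\label{cor:markov}
Let the data be one trajectory of an irreducible aperiodic chain with parameters $\tmix\geq1$ and $p_{\min}$. Let $0<\epsilon\le B$, $m\ge(88B/\epsilon)^{2d/(d+\alpha)}$ and $b=\lceil222\,\tmix\log(8|\X|)\rceil$. There is a $K$ such that, with probability at least $1-\delta$, we have $\MMD(\bar\eta^{(K)},\eta^\pi)\le\epsilon$ and the number of transitions observed is
\[
O\left(\frac1{p_{\min}}\left[\frac{B^2\log(16|\X|/\delta)}{(1-\beta)\epsilon^2}+\frac{b\log b}{1-\beta}+b\log\frac2\delta\right]\right).
\]
\end{corollary}

Compared with \eqref{eq:kh}, there is no term of order $1/\epsilon$, but the mixing term carries an extra factor of the horizon.

\textbf{Equally weighted particles.} The summaries have unequal weights, and their atoms may keep moving. Both features can be removed at the cost of a constant.

\begin{lemma}\label{lem:round}
Suppose $\alpha<d$, as is automatic for $d\ge2$. Given a probability measure $\mu$ on $\Y$ with at most $m$ atoms, a deterministic procedure with polynomially many operations and kernel evaluations finds $y_1,\dots,y_m$ such that $\|\mu-\frac1m\sum_i\delta_{y_i}\|\le q_m\sqrt{d/(d-\alpha)}$.
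\end{lemma}

At each state, keep a copy of $\bar\eta_t(x)$, and refresh it whenever it is more than $132q_m$ from the current value. Let $\hat\eta_t(x)$ be the result of applying Lemma~\ref{lem:round} to the copy.

\begin{corollary}\label{cor:ewp}
Under the assumptions of Theorem~\ref{thm:main} and Lemma~\ref{lem:round}, the equally weighted estimates $\hat\eta_t$ are almost surely eventually constant. Their limit, which may be random, satisfies
\[
\MMD(\hat\eta_\infty,\eta^\pi)\le\Big(176+\sqrt{d/(d-\alpha)}\Big)\,q_m.
\]
\end{corollary}

\section{Lower Bounds}\label{s:lower}

We now show that both terms of \eqref{eq:main} are necessary, and that a fixed support cannot attain the first.

\begin{theorem}\label{thm:lower}
Consider the energy kernel and $\gamma\ge1/2$, and let $d_m=\min\{d,\lceil\log_22m\rceil\}$. There is $c>0$, depending only on $\alpha$, for which the following hold. All the MDPs have deterministic rewards.
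\begin{enumerate}
\item There are a finite MDP and a state $x$ such that $\|\mu-\eta^\pi(x)\|\ge c\,d_m^{-\alpha/4}q_m$ for every signed measure $\mu$ of mass one with at most $m$ atoms in $\R^d$.
\item For every set $\Theta\subset\R^d$ of $m$ points, there is an MDP with a single state $x$ such that $\|\mu-\eta^\pi(x)\|\ge c\,d_m^{-\alpha/4}B\,m^{-\alpha/(2d)}$ for every signed measure $\mu$ of mass one on $\Theta$.
\item Let $|\X|\ge3$ and $\delta\le1/16$. For every estimator $\hat\eta$ based on $n$ independent transitions from each state, there is an MDP on $\X$ for which, with probability greater than $\delta$,
\[
\MMD(\hat\eta,\eta^\pi)\ge cB\min\left\{1,\sqrt{\frac{\log(8|\X|/\delta)}{(1-\gamma)n}}\right\}.
\]
\end{enumerate}
\end{theorem}

The error of our estimates never exceeds $B$. Hence, in this range of parameters and on state spaces large enough to contain the first example, the minimax error at confidence $1-\delta$ with $m$ atoms and $n$ samples per state is of order
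\[
B\left(m^{-1/2-\alpha/(2d)}+\min\left\{1,\sqrt{\frac{\log(8|\X|/\delta)}{(1-\gamma)n}}\right\}\right)
\]
for fixed $d$ and $\alpha$. If $d$ also varies, the upper and lower bounds differ by a factor of order at most $d_m^{\alpha/4}$.

\section{Conclusion}

The exponential number of atoms in multivariate categorical TD-learning is caused by fixing the support. Merging atoms removes this cost without worsening the leading sample complexity, and averaging then gives the minimax rate in atoms and samples together.

Our results are tabular and worst-case, and we have not tested the algorithms empirically. The factor $d_m^{\alpha/4}$ between the bounds remains open. The almost sure guarantees use a sketch whose description is of polynomial size but is much larger than one summary, and a smaller one would be useful. Finally, Corollary~\ref{cor:ewp} gives a convergent TD method with equally weighted output, but it does not settle the convergence of the gradient method of \cite{ZCZ21}, which motivated the question in \cite{WFGR24}.

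\appendix

\section{Further Discussion of Related Work}

\textbf{Distributional RL.} The closest works are \cite{WFGR24} and \cite{KH26}. The statistical rate in \eqref{eq:main} and its optimality are due, up to logarithms, to \cite{KH26}, following the scalar theory of \cite{PZZ24}. Our contribution is to attain it with the optimal number of atoms. Part 3 of Theorem~\ref{thm:lower} is included to identify the logarithmic factor.

For scalar rewards and a simulator, \cite{BGC26} use $m$ moments to obtain Wasserstein error $O(D/m)$ at a near-minimax sample size. They too avoid a horizon factor by keeping the approximation outside the Bellman recursion. Other recent scalar results concern quantiles \cite{CZ26} and characteristic functions \cite{CWZ26}. Finite-dimensional mean embeddings were used as a representation in \cite{WDA24}. For vector rewards, \cite{DT26} study which kernels give a contraction, and \cite{HK26} study score-guided particles. The update \eqref{eq:particle} is TD(0) with step size one. The connection between constant-step TD iterates and return distributions appears in \cite{APPB20}.

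\textbf{Compression of measures.} The exponent $1/2+\alpha/(2d)$ is known for the quantization of a given measure in energy distance; see \cite{CFFM26} and its references. Merging light particles within a bin goes back to \cite{HK96}. Greedy control of a kernel residual underlies herding \cite{CWS10} and the coresets of \cite{KL19}, and kernel thinning \cite{DM21} is a randomized relative. The deterministic streaming coresets of \cite{KL19} use memory that grows with the length of the stream. Proposition~\ref{prop:merge} keeps the memory fixed under arbitrary forgetting factors and adaptive inputs. Lemma~\ref{lem:round} derandomizes the local pivotal method \cite{DT98,GLS12}.

\textbf{Proof techniques.} Lemma~\ref{lem:sketch} combines random features \cite{RR07}, Gaussian projections \cite{DG03} and Maurey's sampling argument \cite{Pis81}. It is in the spirit of the estimates for convex hulls in \cite{CKP99}. The convergence proof for exact TD follows \cite{Tsi94}. The rank and trace argument for the lower bounds is a variant of an idea in \cite{Vyb20}.

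\section{Proofs}\label{app:proofs}

We use two inequalities of Pinelis \cite[Theorems 3.4 and 3.5]{Pin94}. Let $S$ be a sum of $N$ martingale differences in a separable Hilbert space, each of norm at most $a$. If their conditional second moments sum to at most $v$ almost surely, then with probability at least $1-\delta$,
\begin{equation}\label{eq:bernstein}
\|S\|\le\sqrt{2v\log(2/\delta)}+\tfrac23a\log(2/\delta).
\end{equation}
Also, $\mathbb P(\|S\|\ge s)\le2e^{-s^2/(2Na^2)}$. Integrating this tail and using $\Gamma(1+p/2)\le(p/2)^{p/2}$ gives
\begin{equation}\label{eq:moment}
\|S\|_{L^p}:=(\E\|S\|^p)^{1/p}\le a\sqrt{2pN}\qquad(p\ge2).
\end{equation}
We also use the identity
\begin{equation}\label{eq:mixture}
|u|^\alpha=a_\alpha\int_0^\infty\big(1-e^{-s|u|^2}\big)s^{-1-\alpha/2}\,ds,\qquad a_\alpha=\frac{\alpha}{2\Gamma(1-\alpha/2)}.
\end{equation}

\subsection{Particle Merging: Section~\ref{s:merge}}

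\begin{proof}[Proof of Lemma~\ref{lem:sketch}]
Divide each cell into $\lceil m^{1/\alpha}\rceil^d$ congruent subcubes. Let $Z$ be the set of their centres, and let $z(y)$ be the centre of the subcube containing $y$. Then
\begin{equation}\label{eq:grid}
|y-z(y)|^{\alpha/2}\le\sigma,\qquad\log|Z|=O_\alpha(d\log m).
\end{equation}

\emph{Step 1: a finite-dimensional embedding.} We find $\psi:Z\to\R^N$ such that
\begin{equation}\label{eq:psi}
\big||\psi(z)-\psi(z')|^2-\rho(z,z')\big|\le\sigma^2/2\qquad(z,z'\in Z).
\end{equation}
For a general kernel, take orthonormal coordinates in the span of the kernel embeddings of the points of $Z$. The left side is then zero.

For the energy kernel, we may assume $D=1$ by scaling. Let $A=a_\alpha\int_0^\infty\min\{1,s\}s^{-1-\alpha/2}ds$, which is finite. Draw $s$ from the density $A^{-1}a_\alpha\min\{1,s\}s^{-1-\alpha/2}$, then draw $\omega\sim\mathcal N(0,2sI_d)$, and put
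\[
\varphi(y)=\sqrt{\frac{A}{2\min\{1,s\}}}\ \big(\cos\langle\omega,y\rangle,\ \sin\langle\omega,y\rangle\big).
\]
For fixed $z\neq z'$,
\[
|\varphi(z)-\varphi(z')|^2=\frac{A\,(1-\cos\langle\omega,z-z'\rangle)}{\min\{1,s\}}.
\]
By \eqref{eq:mixture}, this variable has mean $|z-z'|^\alpha$. Writing $\langle\omega,z-z'\rangle=\sqrt{2s}\,|z-z'|\,g$ with $g$ standard normal shows that it is at most $A\max\{2,g^2\}$. It is therefore subexponential, with a constant depending only on $\alpha$. Let $\psi$ concatenate $N/2$ independent copies of $\varphi$, each divided by $\sqrt{N/2}$. Bernstein's inequality and a union bound give \eqref{eq:psi} with probability at least $1-\delta/2$ for some $N=O_\alpha(\sigma^{-4}\log(|Z|/\delta))$. This is polynomial, since $\sigma^{-2}=mJ^\alpha\le m^{1+\alpha/d}$.

\emph{Step 2: reducing the dimension.} Let $V$ be the set of measures $\frac1m\sum_{i=1}^m(\delta_{z_i}-\delta_{z_i'})$ with $z_i,z_i'\in Z$. It has at most $|Z|^{2m}$ elements and contains every $\delta_z-\delta_{z'}$. Let $G$ be an $M\times N$ matrix of independent $\mathcal N(0,1/M)$ entries. By the Johnson--Lindenstrauss lemma \cite{DG03}, some $M=O(\log(|V|/\delta))$ ensures that, with probability at least $1-\delta/2$,
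\begin{equation}\label{eq:jl}
\tfrac12|\psi v|^2\le|G\psi v|^2\le2|\psi v|^2\qquad(v\in V).
\end{equation}
Define $\Phi(y)=G\psi(z(y))$. For the energy kernel, neither building nor evaluating $\Phi$ requires listing $Z$ or $V$. It remains to check that \eqref{eq:psi} and \eqref{eq:jl} make $\Phi$ a sketch. Taking $\delta=1/2$ then also proves the existence claim.

\emph{Step 3: verification.} If $y,y'$ share a cell, then so do $z(y),z(y')$. Hence $|\Phi(y)-\Phi(y')|^2\le2(h^\alpha+\sigma^2/2)\le4h^\alpha$, which is (S1).

Each $\hat v\in V$ has mass zero, so $|\psi\hat v|^2=-\frac12\iint|\psi(z)-\psi(z')|^2\,d\hat v\,d\hat v$. Its total variation is at most $2$, so \eqref{eq:psi} gives $\|\hat v\|^2\le|\psi\hat v|^2+\sigma^2$. With \eqref{eq:jl},
\begin{equation}\label{eq:onV}
\|\hat v\|\le\sqrt2\,|\Phi\hat v|+\sigma.
\end{equation}
Now let $\mu,\nu$ have equal cell masses. They have a coupling $(Y,Y')$ in which both points always share a cell. Put $v=\E[\delta_{z(Y)}-\delta_{z(Y')}]$. Then $\Phi v=\Phi(\mu-\nu)$, and $\|\mu-\nu-v\|\le2\sigma$ by \eqref{eq:grid}. Let $\hat v\in V$ be the average of $m$ independent copies of $\delta_{z(Y)}-\delta_{z(Y')}$. With $\Phi$ held fixed, independence and (S1) give
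\[
\E\|v-\hat v\|^2\le h^\alpha/m=\sigma^2,\qquad\E|\Phi(v-\hat v)|^2\le4\sigma^2.
\]
By \eqref{eq:onV} and the triangle inequality,
\[
\|\mu-\nu\|\le3\sigma+\|v-\hat v\|+\sqrt2\,|\Phi v|+\sqrt2\,|\Phi(v-\hat v)|.
\]
Taking expectations proves (S2), since $4+2\sqrt2<7$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:merge}]
Fewer than $m/2$ entries have weight above $2/m$. A list with more than $m$ entries therefore has more than $m/2\ge J^d$ entries of weight at most $2/m$, and two of them share a cell. So the required pair exists.

Let $\tilde\mu$ be updated by \eqref{eq:shadow} at the start of each call. Merges preserve cell masses, so $\mu$ and $\tilde\mu$ always agree on cells. Define a potential on lists by
\[
U=\sum_iw_i\min\{w_i,4/m\}\le4/m.
\]
It has two properties.
\begin{enumerate}
\item[(a)] Mixing with weight $\lambda$ leaves $U$ at least $(1-\lambda)^2$ times its old value. Indeed, this holds for each old entry, and new entries add nonnegative terms.
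\item[(b)] A merge increases $U$ by exactly $2ww'$, since $w+w'\le4/m$.
\end{enumerate}

\emph{Part 1.} The updates maintain $e=\Phi(\mu-\tilde\mu)$. We claim that they also maintain
\begin{equation}\label{eq:invariant}
|e|^2\le2h^\alpha U.
\end{equation}
This holds initially, and mixing preserves it by (a). At a merge, the new value of $|e|^2$ is the smaller of two numbers, so by (S1) it is at most
\[
\frac{w}{w+w'}|e+w'u|^2+\frac{w'}{w+w'}|e-wu|^2=|e|^2+ww'|u|^2\le|e|^2+4h^\alpha ww'.
\]
By (b), \eqref{eq:invariant} is preserved. Thus $|e|^2\le8\sigma^2$, and (S2) gives $\|\mu_j-\tilde\mu_j\|\le11\sigma\le44q_m$.

\emph{Part 2.} Condition on the inputs, which determine the number of merges in each call. Index the merges in the first $j$ calls by $l$. Let $\xi_l$ be the change in $\mu$ at merge $l$, and let $c_l\in[0,1]$ be the product of the factors $1-\lambda$ applied after it in these calls. The $c_l$ are deterministic, and $\mu_j-\tilde\mu_j=\sum_lc_l\xi_l$.

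Given the past, $\xi_l$ equals $w'_l(\delta_y-\delta_{y'})$ with probability $w_l/(w_l+w_l')$, and $-w_l(\delta_y-\delta_{y'})$ otherwise. It has mean zero, norm at most $2h^{\alpha/2}/m$, and second moment at most $w_lw_l'h^\alpha$. By (a) and (b), $\sum_l2c_l^2w_lw_l'\le U\le4/m$ on every outcome. The conditional second moments of the $c_l\xi_l$ therefore sum to at most $2\sigma^2$. With $\ell=\log(2/\delta)$, inequality \eqref{eq:bernstein} gives
\[
\|\mu_j-\tilde\mu_j\|\le2\sigma\sqrt\ell+\tfrac43\sigma\ell/\sqrt m
\]
with probability at least $1-\delta$. If $\ell\le m$, this is at most $\frac{10}3\sigma\sqrt\ell\le14q_m\sqrt\ell$. If $\ell>m$, coupling within cells gives the sure bound $h^{\alpha/2}\le\sigma\sqrt\ell$.
\end{proof}

\subsection{Merged TD-Learning: Section~\ref{s:td}}

\begin{proof}[Proof of Theorem~\ref{thm:td}]
Let $\tilde\eta_t(x)$ be the uncompressed mixture of the inputs received at $x$. Thus $\tilde\eta_0=\eta_0$ and
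\[
\tilde\eta_{t+1}(X_t)=(1-\lambda_t)\tilde\eta_t(X_t)+\lambda_t(f_{R_t})_\#\eta_t(X_t').
\]
Put $E=44q_m/(1-\beta)$. By Proposition~\ref{prop:merge}, $\MMD(\eta_t,\tilde\eta_t)\le(1-\beta)E$. We show by induction that $\MMD(\tilde\eta_t,\eta_t^\circ)\le\beta E$, which is clear for $t=0$. If it holds at time $t$, then $\MMD(\eta_t,\eta_t^\circ)\le E$, and \eqref{eq:contract} gives
\[
\|\tilde\eta_{t+1}(X_t)-\eta^\circ_{t+1}(X_t)\|\le(1-\lambda_t)\beta E+\lambda_t\beta E=\beta E.
\]
The other states are unchanged. This proves the first claim.

For the second, it suffices to show that $\eta_t^\circ\to\eta^\pi$ almost surely. Fix $x$, and put $a_t=\lambda_t\mathbf 1\{X_t=x\}$ and
\[
\xi_t=(f_{R_t})_\#\eta_t^\circ(X_t')-(\T\eta_t^\circ)(X_t).
\]
Then $\E[\xi_t\mid\G_t]=0$ and $\|\xi_t\|\le B$. Define $W_0=0$ and $W_{t+1}=(1-a_t)W_t+a_t\xi_t$, so that
\[
\E\big[\|W_{t+1}\|^2\mid\G_t\big]\le\|W_t\|^2-a_t\|W_t\|^2+a_t^2B^2.
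\]
The theorem of \cite{RS71} states that if nonnegative adapted sequences satisfy $\E[u_{t+1}\mid\G_t]\le u_t-v_t+w_t$ and $\sum_tw_t<\infty$ almost surely, then almost surely $u_t$ converges and $\sum_tv_t<\infty$. Hence $\|W_t\|^2$ converges and $\sum_ta_t\|W_t\|^2<\infty$. Since $\sum_ta_t=\infty$, we obtain $W_t\to0$.

The remainder $V_t=\eta^\circ_t(x)-\eta^\pi(x)-W_t$ satisfies $V_{t+1}=(1-a_t)V_t+a_t(\T\eta_t^\circ-\T\eta^\pi)(x)$. By \eqref{eq:contract},
\[
\|V_{t+1}\|\le(1-a_t)\|V_t\|+a_t\beta\,\MMD(\eta^\circ_t,\eta^\pi).
\]
Let $E^\circ=\limsup_t\MMD(\eta_t^\circ,\eta^\pi)\le B$. As $\sum_ta_t=\infty$, the last inequality gives $\limsup_t\|V_t\|\le\beta E^\circ$. This holds at each of the finitely many states, so $E^\circ\le\beta E^\circ$ and $E^\circ=0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:transfer}]
For a finite grid $\Theta\subset\Y$ containing $0$, put $h_\Theta=\sup_{y\in\Y}\min_{z\in\Theta}\rho(y,z)$. Let $\Pi$ be the orthogonal projection, in MMD, onto the signed measures of mass one on $\Theta$. It is affine and nonexpansive, and it moves any probability measure on $\Y$ by at most $\sqrt{h_\Theta}$. Signed categorical TD starts from $\delta_0$ and sets
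\[
\eta^\Theta_{t+1}(X_t)=(1-\lambda_t)\eta^\Theta_t(X_t)+\lambda_t\Pi(f_{R_t})_\#\eta^\Theta_t(X'_t).
\]
We use \cite[Corollary 2.3]{KH26} in the following special case. Under the present assumptions, for all sufficiently small $h_\Theta$, some constant step size gives $\MMD(\eta_T^\Theta,\eta^\pi)\le\epsilon/3$ with probability at least $1-\delta$, where $T$ obeys \eqref{eq:kh} with no dependence on $|\Theta|$. In their notation, a fine grid has $\bar\tau_{\mathrm M}(1-\gamma)^{-\alpha}\le2B^2$ and $B\le\bar B_{\mathrm M}\le2B$.

Since $\Pi$ is affine,
\[
\Pi\eta^\circ_{t+1}(X_t)=(1-\lambda_t)\Pi\eta^\circ_t(X_t)+\lambda_t\Pi(f_{R_t})_\#\eta^\circ_t(X'_t).
\]
Put $E'=\sqrt{h_\Theta}/(1-\beta)$. The induction in the previous proof, together with nonexpansiveness, gives $\MMD(\eta_t^\Theta,\Pi\eta_t^\circ)\le\beta E'$ and $\MMD(\eta_t^\Theta,\eta_t^\circ)\le E'$ for all $t$. The grid is used only in the analysis, so we may take it fine enough that $E'\le\epsilon/3$. Finally, Theorem~\ref{thm:td} and the choice of $m$ give $\MMD(\eta_T,\eta_T^\circ)\le\epsilon/3$. The triangle inequality completes the proof.
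\end{proof}

\subsection{Averaged Particle TD-Learning: Section~\ref{s:avg}}

We first show that the rounds remove any effect of the order in which states are sampled. Call $(k,i,x)$ a \emph{slot}. Its \emph{content} is the pair $(R,X')$ used in \eqref{eq:particle} to compute $\theta_i^k(x)$.

\begin{lemma}\label{lem:slots}
Under the assumptions of Theorem~\ref{thm:main}, the contents of the slots are independent, and the content of $(k,i,x)$ has law $Q_x$.
\end{lemma}

\begin{proof}
Every round ends, so every slot is filled almost surely. Take finitely many distinct slots $s$, with states $x_s$ and contents $C_s$, and bounded measurable functions $g_s$. Let $N_t$ be the product over $s$ of $g_s(C_s)$ if $s$ was filled before time $t$, and of $\int g_s\,dQ_{x_s}$ otherwise. At time $t$ at most one slot is filled. Its identity is $\G_t$-measurable and its state is $X_t$. Hence $(N_t)$ is a bounded martingale. Letting $t\to\infty$ gives $\E\prod_sg_s(C_s)=\prod_s\int g_s\,dQ_{x_s}$.
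\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\nu_i^k(x)=\delta_{\theta_i^k(x)}$ and $\nu^0(x)=\delta_0$, and let $I=\{K_0+1,\dots,K_0+K\}$. The step sizes $1/j$ make the uncompressed mixture equal to
\[
\tilde\eta^{(K)}=\frac1n\sum_{i=1}^b\sum_{k\in I}\nu_i^k.
\]
Proposition~\ref{prop:merge} gives $\MMD(\bar\eta^{(K)},\tilde\eta^{(K)})\le44q_m$. It remains to bound the bias and the fluctuation of $\tilde\eta^{(K)}$.

Let $\F_i^k$ be generated by the contents of the slots $(k',i,x)$ with $k'\le k$ and $x\in\X$. For $k\le0$ it is trivial. By Lemma~\ref{lem:slots}, the filtrations for different $i$ are independent. The family $\nu_i^k$ is $\F_i^k$-measurable, and
\begin{equation}\label{eq:unbiased}
\E[\nu_i^k\mid\F_i^{k-1}]=\T\nu_i^{k-1}\qquad(k\geq1).
\end{equation}

\emph{Bias.} By \eqref{eq:unbiased}, $\E\nu_i^k=\T^k\nu^0$, which is within $\beta^kB$ of $\eta^\pi$. Since $\beta^{K_0}\le b^{-1/2}$ and $\min\{1,u\}\le\sqrt u$,
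\begin{equation}\label{eq:bias}
\MMD(\E\tilde\eta^{(K)},\eta^\pi)\le B\beta^{K_0}\min\left\{1,\frac1{(1-\beta)K}\right\}\le\frac{B}{\sqrt{(1-\beta)n}}.
\end{equation}

\emph{Fluctuation.} Let $L=\lceil1/(1-\beta)\rceil$, so that $\beta^L\le e^{-1}$ and $L\le2/(1-\beta)$. Put $\Delta_i^k=\nu_i^k-\T^k\nu^0$ for $k\geq1$ and $\Delta_i^k=0$ for $k\le0$. Define
\[
\zeta_i^k=\Delta_i^k-\T^L\Delta_i^{k-L}.
\]
For $k\le0$ this is zero. For $k\ge1$, iterating \eqref{eq:unbiased} shows that $\zeta_i^k=\nu_i^k-\E[\nu_i^k\mid\F_i^{k-L}]$. In both cases $\|\zeta_i^k(x)\|\le B$ and $\E[\zeta_i^k\mid\F_i^{k-L}]=0$.

Let $I'$ be any $K$ consecutive integers, and let $n_c$ be the number of pairs $(i,k)$ with $i\le b$, $k\in I'$ and $k\equiv c\pmod L$. For fixed $c$ and $x$, order the corresponding terms $\zeta_i^k(x)$ first by $i$ and then by $k$. They form a martingale difference sequence, because distinct $i$ are independent and successive values of $k$ differ by $L$. By \eqref{eq:moment} and the inequalities of Minkowski and Cauchy--Schwarz, for $p\geq2$,
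\begin{equation}\label{eq:block}
\Big\|\sum_{i=1}^b\sum_{k\in I'}\zeta_i^k(x)\Big\|_{L^p}\le\sum_{c=0}^{L-1}B\sqrt{2pn_c}\le B\sqrt{2pLn}.
\end{equation}
Telescoping gives $\Delta_i^k=\sum_{l\ge0}\T^{lL}\zeta_i^{k-lL}$, with finitely many nonzero terms. Therefore
\[
\tilde\eta^{(K)}-\E\tilde\eta^{(K)}=\frac1n\sum_{l\ge0}\T^{lL}\Big(\sum_{i=1}^b\sum_{k\in I-lL}\zeta_i^k\Big).
\]
For any random family $v$ of measures of mass zero, \eqref{eq:contract} and Minkowski's inequality give $\max_x\|(\T v)(x)\|_{L^p}\le\beta\max_x\|v(x)\|_{L^p}$. Combining this with \eqref{eq:block},
\[
\big\|\tilde\eta^{(K)}(x)-\E\tilde\eta^{(K)}(x)\big\|_{L^p}\le\frac{B\sqrt{2pL/n}}{1-\beta^L}\le\frac{2B}{1-e^{-1}}\sqrt{\frac{p}{(1-\beta)n}}.
\]
Take $p=\log(8|\X|/\delta)\ge2$. A nonnegative variable exceeds $e$ times its $L^p$ norm with probability at most $e^{-p}$. Since $2e/(1-e^{-1})<9$, a union bound over states and \eqref{eq:bias} show that, with probability at least $1-\delta$,
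\begin{equation}\label{eq:stat}
\MMD(\tilde\eta^{(K)},\eta^\pi)\le10B\sqrt{\frac{\log(8|\X|/\delta)}{(1-\beta)n}}.
\end{equation}
This proves \eqref{eq:main}.

\emph{Almost sure bound.} Apply \eqref{eq:stat} with $\delta=K^{-2}$ for $K\ge2$. The Borel--Cantelli lemma gives $\tilde\eta^{(K)}\to\eta^\pi$ almost surely. During round $K_0+K+1$, the new particles have total weight at most $1/(K+1)$, so the uncompressed mixture stays within $B/(K+1)$ of $\tilde\eta^{(K)}$. Part 1 of Proposition~\ref{prop:merge} holds at every time, and the bound on the limit superior follows.

\emph{Coin-flip rule.} Draw the coins in advance, independently of the data. The working particles do not depend on them, so part 2 of Proposition~\ref{prop:merge} applies at each state with failure probability $\delta/|\X|$. Combining it with \eqref{eq:stat} proves the last claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:markov}]
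Let $n_0=400B^2\log(16|\X|/\delta)/((1-\beta)\epsilon^2)$ and $K=\lceil n_0/b\rceil$. By Theorem~\ref{thm:main}, the error is at most $\epsilon$ with probability at least $1-\delta/2$.

Here $\tmix$ is the mixing time at total variation distance $1/4$. We use \cite[Lemma 8]{LWC22}: from any initial state, if $w\ge443\,\tmix\,p_{\min}^{-1}\log(4|\X|/\delta')$, then with probability at least $1-\delta'$ every state is visited at least $wp_{\min}/2$ times in $w$ steps. Take $\delta'=1/2$ and $w=\lceil2b/p_{\min}\rceil$, and divide time into windows of length $w$. Given the past, each window contains $b$ transitions from every state with probability at least $1/2$. At least one round ends in any such window.

By comparison with a binomial variable and Hoeffding's inequality, the first $W$ windows complete at least $W/4$ rounds with probability at least $1-e^{-W/8}$. So $W=\lceil4(K_0+K)+8\log(2/\delta)\rceil$ windows suffice with probability at least $1-\delta/2$. The number $wW$ has the stated order.
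\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Start from $\mu'=\mu$, written as $\frac1m\sum_ia_i\delta_{z_i}$ with $\sum_ia_i=m$. We make the $a_i$ integers. Suppose that $k$ of them are not, so that $k\neq1$. If $k\ge2$, divide $\Y$ into $(\lceil k^{1/d}\rceil-1)^d<k$ congruent cubes. Two of the $k$ atoms, say $z_i$ and $z_j$, share a cube, so $|z_i-z_j|\le2Dk^{-1/d}$.

Consider replacing $(a_i,a_j)$ by $(a_i+s,a_j-s)$. Let $s_-<0<s_+$ be the values nearest zero at which one of the two becomes an integer. Both choices keep the weights nonnegative, and $s_+-s_-\le1$. The law on $\{s_-,s_+\}$ with mean zero has variance $|s_-s_+|\le1/4$. Hence one of the two choices increases $\|\mu'-\mu\|^2$ by at most
\[
\frac{(2Dk^{-1/d})^\alpha}{4m^2}\le\frac{B^2k^{-\alpha/d}}{m^2}.
\]
Compute both values and take the smaller. Each step lowers $k$, so after at most $m$ steps all the $a_i$ are integers, and
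\[
\|\mu'-\mu\|^2\le\frac{B^2}{m^2}\sum_{k=1}^mk^{-\alpha/d}\le\frac{q_m^2}{1-\alpha/d}.
\]
Listing each $z_i$ exactly $a_i$ times gives $y_1,\dots,y_m$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ewp}]
By Theorem~\ref{thm:main}, almost surely there is a time after which $\|\bar\eta_t(x)-\eta^\pi(x)\|<66q_m$ for all $x$. A copy made after that time stays within $132q_m$ of every later value, so it is never refreshed. Thus each copy is eventually constant. The final copy is within $132q_m$ of $\bar\eta_t(x)$ for all large $t$, and hence within $176q_m$ of $\eta^\pi(x)$. Lemma~\ref{lem:round} gives the result.
\end{proof}

\subsection{Lower Bounds: Section~\ref{s:lower}}

\begin{proof}[Proof of Theorem~\ref{thm:lower}, parts 1 and 2]
Write $k=d_m$. Choose $k$ disjoint groups of $\lfloor d/k\rfloor$ coordinates. The points of $\gamma\Y$ that are constant on each group and zero in the remaining coordinates form an isometric copy $C$ of a $k$-dimensional cube of side
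\[
\ell=\sqrt{\lfloor d/k\rfloor}\ \frac{\gamma R_{\max}}{1-\gamma}\ge\frac{D}{\sqrt{8k}}.
\]
Let $\nu$ be uniform on $C$. The definition of $k$ gives $(2m)^{1/k}\le2m^{1/d}$, so
\begin{equation}\label{eq:s0}
s_0:=2\pi(2m)^{2/k}\ell^{-2}\le64\pi k\,m^{2/d}D^{-2}.
\end{equation}

For $s>0$, let $y\mapsto g_y$ be a feature map of a Gaussian kernel, with $\langle g_y,g_{y'}\rangle=e^{-s|y-y'|^2/2}$. For a signed measure $v$, define the operator $A_v=\int g_y\otimes g_y\,v(dy)$. Its trace is the mass of $v$, and its Hilbert--Schmidt norm satisfies $\|A_v\|_{\HS}^2=\iint e^{-s|y-y'|^2}dv\,dv$. We suppress the dependence on $s$. For $v$ of mass zero, \eqref{eq:mixture} gives
\begin{equation}\label{eq:hs}
\|v\|^2=\frac{a_\alpha}2\int_0^\infty\|A_v\|_{\HS}^2\,s^{-1-\alpha/2}\,ds.
\end{equation}
By \eqref{eq:s0}, for some $c'>0$ depending only on $\alpha$,
\[
I_0:=\frac{a_\alpha}2\int_{s_0}^\infty s^{-1-\alpha/2}ds=\frac{a_\alpha}{\alpha}s_0^{-\alpha/2}\ge c'k^{-\alpha/2}B^2m^{-\alpha/d}.
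\]
The positive operator $A_\nu$ has the same norm as the integral operator on $L^2(\nu)$ with kernel $\langle g_y,g_{y'}\rangle$. For $s\ge s_0$, Schur's test bounds this norm by
\[
\sup_{y\in C}\int e^{-s|y-y'|^2/2}\nu(dy')\le\Big(\frac{2\pi}{s\ell^2}\Big)^{k/2}\le\frac1{2m}.
\]
Let $\Theta$ be any set of at most $m$ points, and let $P$ be the orthogonal projection onto the span of $\{g_z:z\in\Theta\}$. Its rank is at most $m$, so
\begin{equation}\label{eq:trace}
\tr(PA_\nu)\le1/2\qquad(s\ge s_0).
\end{equation}

\emph{Part 1.} Let $\mu$ have mass one and support in $\Theta$. Then $\tr(PA_\mu)=1$. For $s\ge s_0$, \eqref{eq:trace} and Cauchy--Schwarz give
\[
\tfrac12\le\tr\big(P(A_\mu-A_\nu)\big)\le\sqrt m\,\|A_{\mu-\nu}\|_{\HS}.
\]
By \eqref{eq:hs}, $\|\mu-\nu\|^2\ge I_0/(4m)$, whatever $\Theta$ and $\mu$ are. Choose a finitely supported probability measure $\nu'$ on $C$ with $\|\nu-\nu'\|^2\le I_0/(16m)$. Then $\|\mu-\nu'\|^2\ge I_0/(16m)$ for every such $\mu$.

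Let $x$ have reward zero and move, with probability $\nu'(\{y\})$, to an absorbing state with reward $(1-\gamma)y/\gamma\in[0,R_{\max}]^d$. Then $\eta^\pi(x)=\nu'$, which proves part 1.

\emph{Part 2.} Fix $\Theta$. For every signed $\mu$ on $\Theta$, we have $(\mathrm{Id}-P)A_\mu(\mathrm{Id}-P)=0$. Multiplication by a projection does not increase the Hilbert--Schmidt norm, so
\[
\|A_{\mu-\delta_y}\|_{\HS}\ge\|(\mathrm{Id}-P)g_y\|^2.
\]
The right side does not depend on $\mu$. For $s\ge s_0$, its average over $y\sim\nu$ is $1-\tr(PA_\nu)\ge1/2$. By \eqref{eq:hs} and Jensen's inequality,
\[
\int\inf_\mu\|\mu-\delta_y\|^2\,\nu(dy)\ge I_0/4,
\]
where the infimum is over signed measures of mass one on $\Theta$. For some $y\in C$ the integrand is at least $I_0/4$. The one-state MDP with reward $(1-\gamma)y$ has return distribution $\delta_y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}, part 3]
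Take two absorbing states, with rewards $0$ and $(R_{\max},\dots,R_{\max})$. Each of the other $S=|\X|-2$ states $x$ has reward zero and stays in place with probability $\gamma$. It moves to the rewarding absorbing state with probability $(1-\gamma)p_x$, and to the other with probability $(1-\gamma)(1-p_x)$. Then
\[
\eta^\pi(x)=(1-p_x)\delta_0+p_x\nu,
\]
where $\nu$ is the law of $Y=\gamma^\tau(1-\gamma)^{-1}(R_{\max},\dots,R_{\max})$ and $\tau\geq1$ is geometric with mean $1/(1-\gamma)$.

With probability at least $1/2$ we have $\tau\le2/(1-\gamma)$. On this event $|Y|\ge D/16$, because $\gamma^{1/(1-\gamma)}\ge1/4$. For an independent copy $Y'$, the two vectors lie on a common ray, so $|Y-Y'|\le\max\{|Y|,|Y'|\}$. Hence
\[
\|\nu-\delta_0\|^2=\tfrac12\E\big[|Y|^\alpha+|Y'|^\alpha-|Y-Y'|^\alpha\big]\ge\tfrac12\E\min\{|Y|,|Y'|\}^\alpha\ge\tfrac18(D/16)^\alpha,
\]
and $\|\nu-\delta_0\|\ge B/46$.

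Put $\Lambda=\log(S/(8\delta))\ge\log2$ and $u=\frac12\min\{1,\sqrt{\Lambda/((1-\gamma)n)}\}$. Draw the $p_x$ independently and uniformly from $\{\frac12,\frac12+u\}$. The Kullback--Leibler divergence of the law of the $n$ transitions from $x$ under $p_x=\frac12+u$ from their law under $p_x=\frac12$ is at most $4n(1-\gamma)u^2\le\Lambda$. Any test between two equally likely hypotheses with divergence at most $\Lambda$ errs with probability at least $e^{-\Lambda}/4$ \cite[Lemma 2.6]{Tsy09}, which here equals $2\delta/S$. The posterior factorizes over states. So every rule recovers all the $p_x$ with probability at most
\[
(1-2\delta/S)^S\le e^{-2\delta}<1-\delta.
\]
The two candidates for $\eta^\pi(x)$ are at distance at least $uB/46$. An estimate with error below $uB/92$ would therefore recover all the $p_x$. Consequently, for some choice of $(p_x)$, the error is at least $uB/92$ with probability greater than $\delta$. Finally, $|\X|\le3S$ gives $\log(8|\X|/\delta)\le\log192+\Lambda\le9\Lambda$, which yields the stated bound.
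\end{proof}

\end{document}
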